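# How Much Extra Space Does It Take to Route a Chain of Traffic-Changing Middleboxes?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma et al. showed that a totally-ordered set of traffic-changing middleboxes can be placed optimally on a given simple path, and that choosing the path is NP-hard. We ask how far the servers must be overloaded before a good route can be found efficiently. We study one flow with a chain of $k$ middleboxes, on links that have load-dependent weights and no hard bandwidth limit. Unless NP has subexponential-time algorithms, the answer for quasi-polynomial time is a factor of $\Theta(\log^2k/\log\log k)$. That factor suffices to come within $1+1/k$ of the optimal cost in every network. No asymptotically smaller factor suffices to come within $2^{k^{1-\varepsilon}}$, for any fixed $\varepsilon>0$. This lower bound holds on trees with linear, binary-encoded link weights, where every middlebox doubles or halves the traffic. Every constant overload factor is already NP-hard. For symmetric networks and the objective of minimizing the heaviest link traversal, we reach the optimum in polynomial time with overload $O(\log^2k)$, and with no overload when the middleboxes are non-ordered.**

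***Index Terms*—NFV, middlebox, resource augmentation, hardness of approximation**

## I. INTRODUCTION

A middlebox may compress or expand the flow that it processes, so its location affects the load on later links. Ma, Sandoval, Beltran, Pan, and Pissinou [1] captured this effect in the Traffic Aware Placement of Interdependent Middleboxes (TAPIM) problem. When the middleboxes form a dependency chain and a simple path is given, their dynamic program finds the best placement. When no path is given, they prove NP-hardness and propose a heuristic that collects enough server spaces first and places the middleboxes afterwards.

Their hardness proof uses only middleboxes that leave the traffic unchanged. A small example shows what traffic changes add. A flow of rate 1 starts and ends at a core switch joined to two racks, each with three spaces. Each rack uplink costs one per unit of traffic, and links inside a rack are free. The chain has ratios $R,\,1/R,\,R,\,1,\,1/R,\,1$, where $R$ is large. Putting the first three middleboxes in one rack and the rest in the other costs $2R+2$. Putting the third, fourth, and fifth in one rack and the rest in the other costs 6, although one rack is visited twice.

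The flow can travel cheaply only while its rate is low, so the chain breaks into groups that must be packed into racks. Bin packing becomes easy when the bins are doubled, and virtual machines can often be oversubscribed. It is natural to hope that a constant amount of oversubscription also makes chain routing easy. This paper shows that it does not, and determines how much is needed.

The contributions are as follows. All of them concern a single flow without hard bandwidth limits.

1) We prove that every constant overload is NP-hard, and that overload $o(\log^2k/\log\log k)$ is out of reach in quasi-polynomial time unless NP has subexponential-time algorithms. This holds on trees with ratios $2$ and $1/2$, even when the cost may be $2^{k^{1-\varepsilon}}$ times the optimum (Theorem 1). This is the main result.
2) By adapting a known rounding method, we match the lower bound in quasi-polynomial time, for all networks and within $1+1/k$ of the optimal cost (Theorem 2).
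3) For symmetric networks, we give a polynomial-time algorithm with overload $O(\log^2k)$ whose heaviest link traversal is no heavier than the optimal one (Theorem 3). A non-ordered set needs no overload for this objective (Theorem 4).

Section II reviews earlier work, and Section III states the problem. Section IV proves the lower bound, Section V gives the algorithms, and Section VI concludes.

## II. RELATED WORKS

Routing a chain is a case of virtual network embedding in which the request is a weighted path. Dutta et al. [3] prove by reduction from 3-Partition that link congestion is hard to approximate when a weighted path is embedded in a tree. Pankratov et al. [4] give related reductions from bin packing. Both keep node capacities exact. Rost and Schmid [5] show that several embedding variants remain NP-hard when node capacities may be exceeded by a factor below two. For capacitated metric labeling, with general graphs and assignment costs, Andrews et al. [6] rule out any finite approximation with overload $(\log \ell)^{1/2-\varepsilon}$, where $\ell$ is the number of labels, under a complexity assumption. We know of no earlier superconstant lower bound on overload for a single chain whose middleboxes may run on any server.

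The closest techniques come from the shortest path problem with vector costs. Li, Xu, and Zhang [7] give a quasi-polynomial $O(\log n\log\ell)$-approximation for minimizing the largest of $\ell$ costs. Carlson, Makarychev, and Mosenzon [8] prove hardness $\Omega(\log^2n/(\log\log n)^4)$. Their recursive construction raises a load $N$ to $N+\Omega(\sqrt N)$ in each round, and we take this plan from them. Their instances do not apply here, because they assign arbitrary cost vectors to arcs, whereas our network is a tree and each middlebox takes one space on any server. Our construction respects this restriction. It also gains $\Omega(\sqrt{N\log m})$ per round on a source instance of size $m$, which makes the bound tight. It uses polynomial hashing [9] and Berger's fourth moment method [10].

The linear program and top-down rounding in Section V follow [7]; see also [11], [12]. Saving a $\log\log$ factor by widening the recursion is known from [13], [14]. Our additions on this side are an analysis in terms of the Strahler number instead of the depth, and the polynomial-size formulation for symmetric networks that needs this analysis.

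## III. PROBLEM STATEMENT

The network is a directed graph $G=(V,E)$ with $n$ nodes. Node $v$ has an integer space capacity $sc[v]\ge0$, and is a *server* if $sc[v]\ge1$. Traversing link $(u,v)$ at rate $l$ has weight $weight(u,v,l)\ge0$. This function is rational-valued, computable in polynomial time, and non-decreasing in $l$. It includes the effect of any existing load. The network is *symmetric* if every link has a reverse link with the same weight function.

A flow of initial rate $t_0$ goes from $src$ to $dst$ through middleboxes $1,\dots,k$, in this order. Middlebox $j$ has $ratio[j]>0$, and the rate after it is
$$t_j=t_{j-1}\,ratio[j].$$

A *solution* consists of servers $p_1,\dots,p_k$ and, for $0\le j\le k$, a walk from $p_j$ to $p_{j+1}$, where $p_0=src$ and $p_{k+1}=dst$. This walk is called *leg* $j$. It may be empty, and it is traversed at rate $t_j$. A solution has three measures.

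1) Its *cost* is the total weight of all link traversals.
2) Its *bottleneck* is the largest weight of a single traversal, or zero if there is none.
3) Its *overload* is the least $\beta$ such that every server $v$ hosts at most $\beta\,sc[v]$ middleboxes.

A solution is *feasible* if its overload is at most one. Minimizing the cost over feasible solutions is TAPIM for a totally-ordered set, with no predetermined path and unlimited bandwidth. As in [1], nodes may repeat and each traversal is charged separately.

Algorithms need only work on instances that have a feasible solution, and are always compared with the best *feasible* solution. Numbers are encoded in binary, and $\log$ has base 2.

## IV. MIDDLEBOX PLACEMENT WITH TOO LITTLE EXTRA SPACE

Call an instance *simple* if it meets the following conditions: the network is a symmetric tree; $weight(u,v,l)=length(u,v)\cdot l$; the servers are leaves of equal capacity; $src=dst$; and every ratio is $2$ or $1/2$.

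**Theorem 1.** *Fix $0<\varepsilon<1$. Suppose that, on simple instances, a deterministic algorithm finds a solution with overload at most $\beta(k)$ and cost at most $2^{k^{1-\varepsilon}}$ times the optimum.*

1) *If it runs in polynomial time and $\beta$ is constant, then $\mathrm P=\mathrm{NP}$.*
2) *If it runs in quasi-polynomial time and $\beta=(\log k)^{2-\varepsilon}$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*
3) *If it runs in quasi-polynomial time and $\beta=o(\log^2k/\log\log k)$, then $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$.*

*The same holds with the bottleneck in place of the cost.*

We reduce from gap 3-coloring. Petrank [2] proved that there is a constant $0<\delta<1$ for which it is NP-hard to distinguish two kinds of loopless graphs. A *yes-graph* is 3-colorable. In a *no-graph*, every 3-coloring leaves at least a $\delta$ fraction of the edges monochromatic.

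The reduction passes through a packing problem on rooted trees. Let a *guest* tree $T$ and a *host* tree $H$ have all their leaves at one common depth. An *embedding* maps the root of $T$ to the root of $H$, and maps each child of a node to a child of that node's image. It need not be injective. Its *load* is the largest number of guest leaves mapped to one host leaf.

We first create a large load gap when each guest leaf has a list of allowed host leaves. We then remove the lists, and finally turn the guest into a chain.

### A. Tree Embedding with Lists

Let $\Gamma$ be a graph with $m\ge4$ edges, let $\tau=\lceil\log m\rceil\ge2$, and let $1\le h\le m$. Colors, and positions within a triple, are numbered $0,1,2$. The trees are constructed as follows.

1) *Triples.* For each edge $uv$, add a new vertex $w$ and form the triple $(u,v,w)$. Call these triples $e_1,\dots,e_m$. Add a reference triple $e_0=(r_0,r_1,r_2)$ of new vertices. Let $U$ be the set of vertices that occur in triples. A coloring of $U$ is *admissible* if each $r_c$ has color $c$. A triple is *rainbow* if its three colors differ.

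2) *Labels.* Choose a prime $Q$ with $m^7<Q\le2m^7$. For each $1\le g\le\tau$ and $1\le i\le m$, give the label $(g,e_i)$ to exactly $\lfloor Q/(\tau m)\rfloor$ elements of $\mathbb F_Q$. Give the label $(1,e_0)$ to the remaining elements.

3) *Seeds.* A *seed* is $z=(x,\pi,S)$, where $x\in\mathbb F_Q$, $\pi$ is a polynomial of degree at most three over $\mathbb F_Q$, and $S\subseteq\{1,\dots,\tau\}$. For a word $\sigma\in\{0,1,2\}^i$, put $\sigma(x)=\sum_s\sigma_sx^{s-1}$. If $\pi(\sigma(x))$ has label $(g,e)$, define
$$e_z(\sigma)=\begin{cases}e,&g\in S,\\ e_0,&g\notin S.\end{cases}$$

4) *Guest.* A *branch* of length $i$ is a sequence $a=(z_1,\sigma_1,\dots,z_i,\sigma_i)$ of seeds and letters. Let $v_s(a)$ be the vertex at position $\sigma_s$ of $e_{z_s}(\sigma_1\cdots\sigma_{s-1})$. The nodes at depth $i$, for $1\le i\le h$, are the pairs $(a,v)$ with $a$ of length $i-1$ and $v\in U$. The leaves, at depth $h+1$, are the branches of length $h$.

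   For a branch $a$ of length $i\ge1$, put $up(a)=(a^-,v_i(a))$, where $a^-$ omits the last seed and letter. For the empty branch, $up(a)$ is the root. The parent of a node $(a,v)$, or of a leaf $a$, is $up(a)$.

5) *Host.* The nodes at depth $i\le h$ are the color strings of length $i$, arranged by prefixes. A string $c$ of length $h$ has one leaf child $(c,z_1,\dots,z_h)$ for each sequence of $h$ seeds.

6) *Lists.* The list of a guest leaf $a$ consists of the host leaves $(c,z_1,\dots,z_h)$ that have the same seeds as $a$ and satisfy $c_s=b$ whenever $v_s(a)=r_b$.

For every word $\sigma$, each triple equals $e_z(\sigma)$ for some seed $z$: take a suitable constant $\pi$ and a suitable $S$. Hence every node $(a,v)$ has a child. There are $Q^52^\tau=m^{O(1)}$ seeds, so the construction takes time $m^{O(h)}$. The guest has at least $m^h$ leaves.

The next lemma shows that, for a no-graph, any $N$ colorings can be made to collide more than $N$ times. Put $\kappa=\delta/222$ and
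$$f(N)=\begin{cases}N+1,&N<\tau,\\ N+\lceil\kappa\sqrt{\tau N}\,\rceil,&N\ge\tau.\end{cases}$$

**Lemma 1.** *Let $\Gamma$ be a no-graph. Let $X$ be a set of $N$ words of one length less than $h$, where $1\le N\le m^3$. Give each $\sigma\in X$ an admissible coloring $\chi_\sigma$. Then there are a seed $z$ and a color $c$ such that at least $f(N)$ pairs $(\sigma,v)$ satisfy $\sigma\in X$, $v\in e_z(\sigma)$, and $\chi_\sigma(v)=c$.*

*Proof.* Two distinct words of $X$ define polynomials that agree at fewer than $h$ points. Since $hN^2<Q$, we can fix $x$ so that the values $\sigma(x)$, for $\sigma\in X$, are distinct. Choose $\pi$ uniformly at random. The values $\pi(\sigma(x))$ are then uniform and 4-wise independent.

If $\pi(\sigma(x))$ has label $(g,e)$, let $Y_\sigma^{g,c}$ be the number of vertices of $e$ that have color $c$ under $\chi_\sigma$, minus one. If the first entry of the label is not $g$, let $Y_\sigma^{g,c}=0$. Put $D^{g,c}=\sum_\sigma Y_\sigma^{g,c}$.

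The triple $e_0$ is rainbow under every $\chi_\sigma$. So for the seed $(x,\pi,S)$ and the color $c$, the number of pairs is
$$N+\sum_{g\in S}D^{g,c}.$$
Given $\pi$ and $c$, take $S=\{g:D^{g,c}>0\}$. Since $\sum_cD^{g,c}=0$, the positive parts of these three numbers add up to $\frac12\sum_c|D^{g,c}|$. Averaging over $\pi$ and $c$ shows that some choice exceeds $N$ by at least
$$\frac16\sum_g\sum_c\mathbb E|D^{g,c}|.\tag{1}$$

Fix $g$. Each label $(g,e_i)$ with $i\ge1$ has probability between $1/(2\tau m)$ and $1/(\tau m)$. At least $\delta m$ triples are not rainbow under $\chi_\sigma$, and each of them gives $\sum_c(Y^{g,c}_\sigma)^2\ge2$. Thus
$$\sum_c\mathbb E(Y_\sigma^{g,c})^2\ge\delta/\tau.$$
Each $Y_\sigma^{g,c}$ is nonzero with probability at most $1/\tau\le1/2$. By Cauchy–Schwarz, its variance is at least half of its second moment. By pairwise independence, there is therefore a color $c$ for which $D=D^{g,c}$ has variance
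$$\nu\ge\nu_0:=\frac{\delta N}{6\tau}.$$

Let $W=D-\mathbb ED$. This is a sum of centered, 4-wise independent variables, each at most 3 in absolute value. Hence $\mathbb EW^4\le3\nu^2+9\nu$. Hölder's inequality gives $\mathbb E|W|\ge\nu^{3/2}/(\mathbb EW^4)^{1/2}$, and the triangle inequality gives $\mathbb E|W|\le2\,\mathbb E|D|$. So
$$\mathbb E|D|\ \ge\ \frac{\nu}{2\sqrt{3\nu+9}}\ \ge\ \frac{\nu_0}{2\sqrt{3\nu_0+9}}.$$

This holds for every $g$, so (1) is at least $\tau\nu_0/(12\sqrt{3\nu_0+9})$, which is positive. If $N\ge\tau$, then $\nu_0\ge\delta/6$ and $3\nu_0+9\le57\nu_0/\delta$. In that case (1) is at least
$$\frac{\delta}{12}\sqrt{\frac{\tau N}{342}}\ \ge\ \kappa\sqrt{\tau N}.$$
The number of pairs is an integer, so the lemma follows in both cases. ∎

Define $N_0=1$, $N_{i+1}=f(N_i)$, and $C=N_h-1$. Since $f(N)\le(\sqrt N+\sqrt\tau)^2$, we have $N_i\le\tau(i+1)^2$. In particular, $N_i\le m^3$ for $i<h$, and $C\le4m^3$.

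In the other direction, $N_i\ge i+1$. For $N\ge\tau$ we also have $f(N)\ge(\sqrt N+\kappa\sqrt\tau/3)^2$. Applying this to the last $h-\tau$ steps gives
$$C\ge h,\qquad\text{and}\qquad C+1\ge\kappa^2h^2\tau/36\quad\text{if }h\ge2\tau.\tag{2}$$

**Lemma 2.** *If $\Gamma$ is a yes-graph, some embedding respects the lists and has load one. If $\Gamma$ is a no-graph, every embedding that respects the lists has load greater than $C$.*

*Proof.* A proper 3-coloring of $\Gamma$ extends to an admissible coloring $\chi$ under which every triple is rainbow. For a branch $a$ of length $i$, write $\chi(a)$ for the string $\chi(v_1(a))\cdots\chi(v_i(a))$. Map each node $(a,v)$ to $\chi(a)\chi(v)$, and map each leaf $a$ to the child of $\chi(a)$ that carries its seeds. This embedding respects the lists.

Consider two distinct guest leaves with the same seeds. At the first letter where they differ, they select different vertices of the same triple. These vertices have different colors, so the two leaves have different images. The load is one.

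Now let $\Gamma$ be a no-graph, and let $\varphi$ respect the lists. We show by induction on $i\le h$ that there are seeds $z_1,\dots,z_i$, a color string $c$ of length $i$, and a set $X_i$ of $N_i$ words of length $i$, such that
$$\varphi(up(a_\sigma))=c\quad\text{for all }\sigma\in X_i.$$
Here $a_\sigma$ is the branch that interleaves these seeds with $\sigma$. The case $i=0$ is trivial.

For the step, let $\chi_\sigma(v)$ be the last color of $\varphi(a_\sigma,v)$. The node $(a_\sigma,r_b)$ has a leaf descendant, whose list forces this color to be $b$. So $\chi_\sigma$ is admissible. Lemma 1 gives a seed $z_{i+1}$, a color $c'$, and $N_{i+1}$ pairs $(\sigma,v)$. For each pair, let $b$ be the position of $v$ in $e_{z_{i+1}}(\sigma)$. The words $\sigma b$ are distinct, and $up(a_{\sigma b})=(a_\sigma,v)$ is mapped to $cc'$. These words form $X_{i+1}$.

At $i=h$, the lists force all $N_h=C+1$ leaves $a_\sigma$ onto the single host leaf $(c,z_1,\dots,z_h)$. ∎

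### B. Removing the Lists

In TAPIM, any middlebox may run on any server, so the lists must be expressed by the shapes of the trees alone. We give each guest leaf a key that fits only the matching lock. A key has two parts, which enforce opposite inequalities between its index and the index of the lock.

**Lemma 3.** *Given trees $T,H$ with lists and an integer $C\ge1$, one can extend them to trees $T',H'$ without lists, in time polynomial in their sizes and $C$, so that the following hold.*

1) *A list-respecting embedding of $T$ of load one extends to an embedding of $T'$ of load one.*
2) *An embedding of $T'$ of load at most $C$ restricts to a list-respecting embedding of $T$ of load at most $C$.*

*Proof.* Number the guest leaves $1,\dots,q$. Measure depth from the old leaves; all new leaves will have depth $2q+2$. Put
$$S_1=C+1,\qquad S_2=(C+1)^2,\qquad S_3=2(C+1)^3.$$
A *broom* is a downward path, called its stem, whose last node, called its fork, splits into paths that run to depth $2q+2$. A stem may be a single node. The size of a broom is its number of leaves. We use two gadgets, each rooted at depth 1.

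1) The *payload* is a broom of size $S_3$ whose fork is at depth 1.
2) The gadget $K_b$, for $1\le b\le q$, is a root with two brooms attached. The large broom has size $S_2$ and its fork at depth $b+1$. The small broom has size $S_1$ and its fork at depth $2q+2-b$.

Attach a payload and a copy of $K_b$, called the key, to guest leaf $b$. To each host leaf $\ell$, attach a payload and a copy of $K_b$, called a lock, for every $b$ whose list contains $\ell$. Mapping gadgets onto their copies proves the first claim.

For the second claim, consider an embedding of load at most $C$, and suppose that it maps $b$ to $\ell$. A guest node with $s$ leaves below it must go to a host node with at least $s/C$ leaves below it.

The small fork of the key lies at depth at least $q+2$, and its image has at least two leaves below it. The only such host nodes at these depths lie on the stems of small brooms. So the key is mapped into a lock $K_{b'}$ at $\ell$, with $2q+2-b\le2q+2-b'$. That is, $b'\le b$.

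The large fork of the key lies at depth at least 2, and its image has at least $S_2/C>S_1$ leaves below it. The image is therefore on the large stem of the same lock, which gives $b\le b'$. Thus $b'=b$, and $\ell$ is in the list of $b$.

Finally, $S_3/C>S_1+S_2$, so the payload of $b$ does not fit in a lock and must go to the payload of $\ell$. That host payload can receive at most $CS_3$ guest leaves. Hence at most $C$ old guest leaves are mapped to $\ell$. ∎

### C. From Trees to Middlebox Chains

We now make the host the network, and encode the guest in the rise and fall of the traffic rate.

**Lemma 4.** *Fix $0<\varepsilon<1$. Given a guest with $k_0$ leaves and a host, both of depth $\Delta\ge1$, one can construct in polynomial time a simple instance with $k\ge k_0$ middleboxes and the following properties.*

1) *If there is an embedding of load one, there is a feasible solution of cost less than $2^{-k^{1-\varepsilon}}$.*
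2) *If there is a solution with overload at most $C/2$ and bottleneck less than one, there is an embedding of load at most $C$.*

*Proof.* List the guest leaves in depth-first order. Let $d_j$ be the depth of the lowest common ancestor of leaves $j$ and $j+1$, and put $d_0=d_{k_0}=0$. Let $\lambda=(8\Delta k_0)^{\lceil1/\varepsilon\rceil}$ and $\Lambda=2^\lambda$. The instance is as follows.

1) The network is the host. A link between depths $d-1$ and $d$ has length $\Lambda^{-d}$.
2) Each leaf has $4\Delta\lambda$ spaces, and other nodes have none.
3) The flow starts and ends at the root, with $t_0=1$.
4) The chain has one block for each guest leaf $j$, in order. The block begins with $(\Delta-d_{j-1})\lambda$ middleboxes of ratio 2. It continues with a *core* of $2\Delta\lambda$ middleboxes of ratios $2,1/2,2,1/2,\dots$. It ends with $(\Delta-d_j)\lambda$ middleboxes of ratio $1/2$.

The rate is at least $\Lambda^\Delta$ inside each core. It is exactly $\Lambda^{d_j}$ after block $j$, and at least $\Lambda^{d_j}$ everywhere between cores $j$ and $j+1$. A block has at most $4\Delta\lambda$ middleboxes, so $k\le4\Delta k_0\lambda$. Since $\lambda^\varepsilon\ge8\Delta k_0$, this gives $k^{1-\varepsilon}\le\lambda/2$. All numbers have polynomially many bits.

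Given an embedding of load one, place all of block $j$ on the image of leaf $j$. This is feasible. At most $k_0+1$ legs are nonempty. The leg of rate $\Lambda^{d_j}$ need not climb above depth $d_j$, so it costs at most $2\sum_{i\ge1}\Lambda^{-i}\le4/\Lambda$. The total cost is at most
$$4(k_0+1)/\Lambda<2^{-\lambda/2}\le2^{-k^{1-\varepsilon}}.$$

Conversely, take a solution with overload at most $C/2$ and bottleneck less than one. Crossing any link inside a core would have weight at least one. So core $j$ lies on a single host leaf $\ell_j$. A host leaf holds at most $2C\Delta\lambda$ middleboxes, and hence at most $C$ cores.

Between cores $j$ and $j+1$, crossing a link of length at least $\Lambda^{-d_j}$ would also have weight at least one. So $\ell_j$ and $\ell_{j+1}$ have the same ancestor at depth $d_j$.

The leaves below a guest node of depth $d$ are consecutive, and $d_j\ge d$ for any two consecutive leaves $j,j+1$ among them. Their host leaves therefore share an ancestor at depth $d$. Mapping each guest node to this ancestor defines an embedding of load at most $C$. ∎

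*Proof of Theorem 1.* Lemmas 2–4 turn $\Gamma$ into a simple instance in time $m^{O(h)}$, with
$$m^h\le k\le m^{O(h)}.$$
The implied constants depend only on $\varepsilon$.

Suppose that $\beta(k)\le C/2$. For a yes-graph, the assumed algorithm returns a solution with overload at most $C/2$ and bottleneck less than one. This holds for either objective, because the bottleneck never exceeds the cost. For a no-graph, no such solution exists. Running the algorithm for its time bound and checking its output therefore distinguishes the two cases. It remains to choose $h$ for large $m$, using (2).

1) Take $h=\lceil2\beta\rceil$. Then $C\ge2\beta$, and the total time is polynomial.
2) Take $h=\tau^p$ with $p=\lceil1/\varepsilon\rceil+1$. Then $\log k=O(\tau^{p+1})$ and $C=\Omega(\tau^{2p+1})$. Since $(2-\varepsilon)(p+1)<2p+1$, we have $\beta(k)=o(C)$. The total time is quasi-polynomial in $m$.
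3) Fix $0<\gamma<1$ and take $h=\lceil m^\gamma\rceil$. Then $\log k=O(h\tau)$ and $\log\log k\ge\gamma\log m$. Hence $\log^2k/\log\log k=O(h^2\tau/\gamma)$, and again $\beta(k)=o(C)$. The total time is $2^{(h\tau)^{O(1)}}=2^{m^{O(\gamma)}}$, and $\gamma$ is arbitrary. ∎

## V. MIDDLEBOX PLACEMENT WITH ENOUGH EXTRA SPACE

Both algorithms for chains describe all placements by a tree of choices and then round a linear program on that tree. We give the rounding step first. Throughout this section $k\ge4$, since shorter chains can be solved by enumeration.

### A. Rounding on a Choice Tree

A *choice tree* has AND nodes, OR nodes, and terminals. An OR node may have no children. Each terminal has a nonnegative cost and names at most one server.

A *selection* is a subtree that contains the root, all children of each of its AND nodes, and exactly one child of each of its OR nodes. Its cost is the sum of the costs of its terminals. We assume that every selection has at most $k$ terminals that name a server.

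The *rank* is a version of the Strahler number. A childless node has rank zero. An OR node has the largest rank of its children. An AND node has the largest rank of its children, plus one if that rank is attained at least twice.

The linear program has a variable $y_s\ge0$ for each node $s$. It minimizes $\sum_w cost(w)\,y_w$ over the terminals $w$, subject to
$$\begin{aligned}
&y_{root}=1,\\
&y_{s'}=y_s&&\text{for each child $s'$ of an AND node $s$},\\
&\textstyle\sum_{s'\text{ child of }s}y_{s'}=y_s&&\text{for each OR node $s$},\\
&\textstyle\sum_{w\text{ in the subtree of }s,\ w\text{ names }v}y_w\le sc[v]\,y_s&&\text{for each node $s$ and server $v$}.
\end{aligned}\tag{3}$$
A selection that names each server $v$ at most $sc[v]$ times gives a 0/1 solution of (3).

**Lemma 5.** *Suppose that the root has rank at most $L$ and that (3) has a solution of value $A$. In time polynomial in the size of the tree and its data, one can find a selection of cost at most $(1+1/k)A$ that names each server $v$ at most $(2L+2)\ln(k^2+k+1)\,sc[v]$ times.*

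*Proof.* Take an optimal solution, assume that its value is $A$, and delete the nodes with $y_s=0$. Let each OR node $s$ independently choose its child $s'$ with probability $y_{s'}/y_s$. The resulting selection has expected cost $A$.

Fix a server $v$. Let $X_s$ count the terminals naming $v$ when this process starts at $s$, and put $\mu_s=\mathbb EX_s/sc[v]$. The last constraint of (3) says that $\mu_s\le1$. Define
$$\theta_r=\frac1{2(L-r)+1}\quad(0\le r\le L),\qquad b_v=1+\frac{\theta_0}{sc[v]}.$$
We claim that every node $s$ of rank $r$ satisfies
$$\mathbb E\,b_v^{X_s}\le1+\theta_r\mu_s.\tag{4}$$

At a terminal, (4) is an equality. At an OR node, it follows by averaging, since $\theta_r$ increases with $r$. An AND node of rank zero has only one child, so (4) is inherited.

An AND node of rank $r\ge1$ has at most one child of rank $r$. Write $\mu_s=\mu'+\mu''$, where $\mu'$ comes from that child and is zero if there is none. By independence,
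$$\mathbb E\,b_v^{X_s}\le(1+\theta_r\mu')\,e^{\theta_{r-1}\mu''}.$$
We have $e^{\theta_{r-1}}-1\le\theta_{r-1}/(1-\theta_{r-1})=\theta_r/(1+\theta_r)$. Using convexity and $\mu',\mu''\le1$, the right side is at most
$$(1+\theta_r\mu')\Big(1+\frac{\theta_r\mu''}{1+\theta_r}\Big)\le1+\theta_r\mu'+\theta_r\mu''.$$
This proves (4).

Let $X(v)$ be the number of times that the whole selection names $v$, and put $\Phi=\sum_v(b_v^{X(v)}-1)$. By (4) at the root, $\mathbb E\Phi\le\sum_v\mathbb EX(v)\le k$. So $cost/A+\Phi/k^2$ has expectation at most $1+1/k$. If $A=0$, the cost is always zero and we omit the first term.

Conditional expectations of this quantity can be computed bottom-up by sums and products. Fixing the OR choices one at a time therefore gives a selection with cost at most $(1+1/k)A$ and $\Phi\le k^2+k$. Finally,
$$b_v^{X(v)}\ge(1+\theta_0)^{X(v)/sc[v]}\quad\text{and}\quad\ln(1+\theta_0)\ge\frac1{2L+2},$$
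which gives the bound on $X(v)$. ∎

### B. Totally-Ordered Set in a General Network

Let $dist_j(u,v)$ be the least weight of a walk from $u$ to $v$ at rate $t_j$, and let $\rho=\lceil\log k\rceil$. We build a choice tree whose states $(i,j,u,v)$ mean that $p_i=u$ and $p_j=v$. The root is $(0,k+1,src,dst)$. Repeated states are kept as separate copies.

1) If $j=i+1$, the state is a terminal of cost $dist_i(u,v)$, and it names $v$ when $j\le k$. If this distance is infinite, the state is instead a childless OR node.
2) Otherwise, the state is an OR node. Divide $[i,j]$ into $\min(\rho,j-i)$ intervals of length at most $\lceil(j-i)/\rho\rceil$. For each assignment of servers to the interior division points, create an AND child. Its children are the states of these intervals.

**Theorem 2.** *For a chain in any network, a solution with overload $O(\log^2k/\log\log k)$ and cost at most $1+1/k$ times the optimum can be found in time $n^{O(\log^2k)}$ times a polynomial in the input size.*

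*Proof.* Selections correspond to placements joined by cheapest legs. Each middlebox $j$ is counted once, at the terminal for $[j-1,j]$. So the value of (3) is at most the optimal cost.

Every root-to-leaf path has at most $L=\lceil\log_\rho(k+1)\rceil=O(\log k/\log\log k)$ AND nodes, so the rank is at most $L$. The tree has $O((\rho n^\rho)^L)=n^{O(\log^2k)}$ nodes. Apply Lemma 5. ∎

### C. Totally-Ordered Set in a Symmetric Network

For the bottleneck objective in a symmetric network, a choice tree of polynomial size is available. Fix a threshold $B$. Let $G_j$ have all nodes of $G$ and the links whose weight at rate $t_j$ is at most $B$. If $t_j\le t_{j'}$, then $G_{j'}\subseteq G_j$. A placement admits legs of bottleneck at most $B$ exactly when
$$p_j\text{ and }p_{j+1}\text{ lie in one component of }G_j\quad\text{for }0\le j\le k.\tag{5}$$

Split the index interval $[0,k+1]$ recursively at legs of least rate. That is, for $I=[i,j]$ with $i<j$, choose $g\in[i,j-1]$ minimizing $t_g$, and form the parts $[i,g]$ and $[g+1,j]$.

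The *regions* of such an interval $I$ are the components of $G_g$. The regions of a singleton $\{i\}$ with $1\le i\le k$ are the individual servers. The only regions of $\{0\}$ and $\{k+1\}$ are $\{src\}$ and $\{dst\}$, respectively. The choice tree is as follows.

1) The root is an OR node over the pairs $([0,k+1],K)$, where $K$ is a region of $[0,k+1]$.
2) A pair $(I,K)$ with $|I|\ge2$ is an AND node with one OR child for each part $I'$ of $I$. The children of that OR node are the pairs $(I',K')$, where $K'\subseteq K$ is a region of $I'$.
3) A pair $(\{i\},\{v\})$ is a terminal of cost zero, and it names $v$ when $1\le i\le k$.

**Theorem 3.** *For a chain in a symmetric network, one can find in polynomial time a solution with overload $O(\log^2k)$ and bottleneck at most the optimal bottleneck. Its cost is at most $(k+1)(n-1)$ times the optimal cost.*

*Proof.* Every leg inside $I$ has rate at least $t_g$. So (5) implies that all $p_i$ with $i\in I$ lie in one region of $I$. Conversely, each leg is the splitting leg of some interval, so this property for all intervals implies (5). Selections therefore correspond to the placements that satisfy (5).

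Each region of a part of $I$ lies in exactly one region of $I$. Hence each pair occurs once, and the tree has $O(kn)$ nodes. Its depth may be linear in $k$. However, the rank of $(I,K)$ is at most $\log|I|$, by induction: a rank increase from $r$ to $r+1$ requires both parts to have at least $2^r$ indices.

The optimal bottleneck is zero or one of the $(k+1)|E|$ values $weight(u,v,t_j)$. Take the least such $B$ for which (3) is feasible; it is at most the optimal bottleneck. Apply Lemma 5 with $L=\lceil\log(k+2)\rceil$, and use a simple path in $G_j$ for leg $j$. There are at most $(k+1)(n-1)$ traversals, each of weight at most $B$. Every feasible solution costs at least $B$, which gives the cost bound. ∎

### D. Non-Ordered Set in a Symmetric Network

For the bottleneck objective, the need for overload disappears when the middleboxes may be applied in any order.

**Theorem 4.** *For a non-ordered set in a symmetric network, a feasible solution of minimum bottleneck can be found in polynomial time.*

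*Proof.* As in the placement rule of [1], sort the middleboxes by increasing ratio. For any fixed positions and legs, this minimizes every $t_j$, so we may treat the set as a chain in this order. Then $t_0\ge\dots\ge t_g\le\dots\le t_k$ for some $g$. For any threshold $B$, it follows that $G_0\subseteq\dots\subseteq G_g\supseteq\dots\supseteq G_k$.

By these inclusions, (5) is equivalent to the following three conditions.

1) The nodes $src$ and $dst$ are connected in $G_g$.
2) For $1\le j\le g$, the server $p_j$ is connected to $src$ in $G_{j-1}$.
3) For $g<j\le k$, the server $p_j$ is connected to $dst$ in $G_j$.

The first condition does not involve the placement, and the others restrict each middlebox separately. So each candidate threshold can be tested by one capacitated bipartite matching. ∎

## VI. CONCLUSIONS

Traffic changes along a dependency chain create a nested packing problem, even on a tree. Unless NP has subexponential-time algorithms, routing a chain of $k$ middleboxes near-optimally in quasi-polynomial time takes overload $\Theta(\log^2k/\log\log k)$. For the bottleneck objective in symmetric networks, polynomial time comes within a $\log\log k$ factor of the lower bound, and a non-ordered set needs no overload.

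These are worst-case results, and the hard instances use rates and link lengths that span an exponential range. We have not determined the overload needed when this range is polynomial. We also leave open whether, in polynomial time, overload $O(\log^2k)$ can be combined with a constant-factor guarantee on the total cost.
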